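# ICA BY POLYNOMIAL SCORE ESTIMATION: A CONDITION FOR AVOIDING LOCAL MINIMA WITHOUT LOSING EFFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A 'poor' estimate of the score functions can remove the local minima of Mutual Information (MI) in source separation, but it gives up the statistical efficiency of MI. We show that this loss can be avoided for sources that are not themselves distributed as linear mixtures of admissible sources. For any number of non-Gaussian sources having an exponential moment, we construct polynomial score estimators whose cost function has no spurious local minimum, with probability tending to one. The same estimators attain the Cramér–Rao bound for almost every source law, under any prescribed distribution on the non-mixture laws of finite Fisher information. An example shows that the non-mixture condition cannot simply be dropped.

## 1. INTRODUCTION

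In Blind Source Separation, one observes $\mathbf x=\mathbf{As}$, where $\mathbf A$ is an unknown invertible matrix and the sources $s_1,\dots,s_N$ are independent. Independent Component Analysis (ICA) looks for a matrix $\mathbf B$ that makes the outputs $\mathbf y=\mathbf{Bx}$ independent [2]. The natural cost is their mutual information $I(\mathbf y)$. Its gradient is expressed through the score functions $\psi_i=-p_{y_i}'/p_{y_i}$, and its minimizer has the accuracy of maximum likelihood [3]. However, it can have local minima that do not separate the sources [4].

Babaie-Zadeh, Bahmani and Jutten [1] proposed to remove these minima by estimating the scores poorly. For two whitened outputs rotated by an angle $\theta$, they descend along

$$\hat f(\theta)=E\{y_1\hat\psi_2(y_2)-y_2\hat\psi_1(y_1)\},\tag{1}$$

where $\hat\psi_i$ is a cubic polynomial computed from the moments of $y_i$ alone. They proved that no spurious minimum remains for two identically distributed, non-binary sources of nonzero kurtosis, and they left more general cases open.

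This remedy has a price. A cubic is usually far from the true score, so the maximum likelihood accuracy, which is the first advantage of MI listed in [1], is lost.

The literature treats the two goals separately. For the extraction of one source, spurious optima have been excluded for kurtosis [5], for the support width of bounded sources [6], and for contrasts satisfying convexity or sign conditions [7, 8]. For simultaneous extraction, Jin [9] recently excluded them for the entrywise $\ell_4$ norm on the orthogonal group, which corresponds to sources of equal kurtosis. None of these results provides efficiency. The efficient methods [10, 11] are started from a preliminary separation, and the usual advice is to change the nonlinearity once the sources have been found [12].

Here we ask whether *one* cost function, built like MI from the marginals and correlations of the outputs, can have both properties. For every $N$, we construct such costs. With probability tending to one, they have no spurious minimum for any non-Gaussian sources with an exponential moment, identically distributed or not. They are efficient for almost every law of finite Fisher information that is not also the law of a mixed output. Here 'almost every' refers to a distribution chosen in advance. The result is an existence theorem, and gives no bound on the polynomial degree or the sample size.

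## 2. PRELIMINARY ISSUES

### 2.1 The cost and its score estimate

All sources and outputs are normalized to zero mean and unit variance. Let $\mathbf R$ be the correlation matrix of $\mathbf y$. Up to a constant, $I(\mathbf y)$ equals $-\frac12\log\det\mathbf R$ minus the sum of the output negentropies [13]. We replace negentropy by a *statistic*, meaning a smooth function $J(\kappa_3,\dots,\kappa_d)$ of finitely many cumulants, and set

$$\Phi=-\tfrac12\log\det\mathbf R+\Lambda\|\mathbf R-\mathbf I\|^4-F_J,\qquad F_J=\sum_{i=1}^N J(y_i).\tag{2}$$

The matrix norm is the Frobenius norm, and the term with $\Lambda\ge0$ is a soft form of prewhitening. After whitening $\mathbf x$, we regard $\Phi$ as a function on the manifold of invertible matrices with unit rows. The *sample cost* uses averages over $T$ independent observations in place of all expectations, including those used for centering and whitening.

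Writing $J$ as a function of the moments $m_3,\dots,m_d$, define

$$g(y)=-\sum_k k\frac{\partial J}{\partial m_k}y^{k-1},\qquad \hat\psi(y)=y+g(y)-E\{g\}-yE\{yg\}.\tag{3}$$

Thus $E\{\hat\psi\}=0$ and $E\{y\hat\psi\}=1$, as for a true score. If $y_i$ is replaced by $y_i+ey_j$ and normalized again, the derivative of $m_k$ at $e=0$ is $kE\{y_i^{k-1}y_j\}-km_kE\{y_iy_j\}$. Hence

$$-\frac{\partial J(y_i)}{\partial e}=E\{(\hat\psi_i(y_i)-y_i)\,y_j\}.\tag{4}$$

For two whitened outputs, $d\Phi/d\theta$ is therefore exactly (1), with the polynomial score estimate (3).

### 2.2 Sources and local minima

A *compact class* $\mathcal K$ is a weakly closed set of normalized non-Gaussian laws on which $E\{e^{a|s|}\}$ is bounded for some $a>0$. It is compact, and every moment is continuous on it. An *admissible class* is a countable union of compact classes.

We write $\iota(\mu)=E\{\psi_\mu^2\}$ for the Fisher information of a law $\mu$. We use the following standard facts:

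- A law with an exponential moment is determined by its moments, and polynomials are dense in its $L^2$ space.
- The function $\iota$ is lower semicontinuous, and exceeds 1 on non-Gaussian laws.
- If $\iota(\mu)<\infty$ and all moments exist, then $E\{P'\}=E\{P\psi_\mu\}$ for every polynomial $P$.

The class $\mathcal S_0$ of *all* non-Gaussian laws with an exponential moment is admissible. It is the union of the compact classes defined by $E\{e^{|s|/n}\}\le2$ and $\max_{3\le k\le n}|\kappa_k|\ge1/n$. Adding the condition $\iota\le n$ shows that its subclass $\mathcal S_1$ of finite Fisher information is also admissible.

We call a cost *trap-free* if it has exactly $2^NN!$ critical points with positive definite Hessian, and its Hessian has a negative eigenvalue at every other critical point. This number counts the orders and signs of the sources.

If $J$ is a polynomial, then (2) is analytic and has compact sublevel sets, so every gradient trajectory converges [14]. For a local diffeomorphism, the points whose orbits converge to linearly unstable fixed points form a null set [15]. Applying this to the time-one map shows that *the gradient flow of a trap-free polynomial cost reaches one of its $2^NN!$ minima from almost every initial point*.

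### 2.3 Accuracy of the separation

Near a separating point with outputs $y_i$, use as coordinates the crosstalks $e_{ij}$ in $y_i+\sum_{j\ne i}e_{ij}y_j$. Put

$$\mathbf H(a,b)=\begin{pmatrix}1+a&1\\1&1+b\end{pmatrix}.$$

When the source densities are known, the Cramér–Rao bound for $\sqrt T(e_{ij},e_{ji})$ is $\mathbf H(\iota_i-1,\iota_j-1)^{-1}$, and different pairs are uncorrelated [3, 16]. The next statement is the classical computation of [16], adapted to (2).

**Theorem 1** *Let $\lambda_i=E\{\hat\psi_i'\}-1$ and $v_i=E\{\hat\psi_i^2\}-1$. At a separating point,*

$$\Phi=\mathrm{const}+\tfrac12\sum_{i<j}\left[(e_{ij}+e_{ji})^2+\lambda_ie_{ij}^2+\lambda_je_{ji}^2\right]+O(\|e\|^3).\tag{5}$$

*Suppose that all $\lambda_i$ are positive for all sources from a compact class. Then, with probability tending to one, the sample cost has a unique critical point near the separating point. Its pairs $\sqrt T(e_{ij},e_{ji})$ are asymptotically independent, centered and Gaussian, with covariance*

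$$\mathbf H(\lambda_i,\lambda_j)^{-1}\,\mathbf H(v_i,v_j)\,\mathbf H(\lambda_i,\lambda_j)^{-1}.\tag{6}$$

*The convergence, in bounded-Lipschitz distance, is uniform over the class.*

Proof: We have $R_{ij}=e_{ij}+e_{ji}+O(\|e\|^2)$. The $k$-th cumulant of the $i$-th output becomes $\kappa_k(1-\frac k2\sum_je_{ij}^2)+O(\|e\|^3)$. This gives (5), because

$$\sum_{k\ge3}k\kappa_k\frac{\partial J}{\partial\kappa_k}=E\{g'-yg\}=E\{\hat\psi'\}-1.\tag{7}$$

By the chain rule, it suffices to check (7) for $J=m_k$. Both sides then equal $km_k-k(k-1)m_{k-2}$, by weighted homogeneity and $\partial m_k/\partial\kappa_2=\binom k2m_{k-2}$.

Near $e=0$, the sample cost is a smooth function of $e$ and finitely many sample moments. Its Hessian therefore converges, locally uniformly, to that of $\Phi$.

By (4), its derivative in $e_{ij}$ at $e=0$ is the sample mean of $\hat\psi_i(y_i)y_j$, plus $O_P(1/T)$. Indeed, the logarithmic term restores $y_iy_j$, the quartic term contributes $O_P(T^{-3/2})$, and the errors in the coefficients of $\hat\psi_i$ multiply sample covariances of order $T^{-1/2}$.

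The pairs $(\hat\psi_i(y_i)y_j,\hat\psi_j(y_j)y_i)$ are centered and mutually uncorrelated, with covariance $\mathbf H(v_i,v_j)$. Taylor's formula and Lyapunov's central limit theorem give (6). The estimates are uniform because the moments are bounded and the $\lambda_i$ are bounded away from zero. □

## 3. THE MAIN IDEA

The bimodal sources used in [1] show where the two goals conflict.

**Example 1.** Let $\nu_a$ be the law of $b\xi+aZ$, where $\xi$ is a random sign, $Z$ is an independent standard Gaussian, and $a^2+b^2=1$. Rotate two such sources by $\pi/4$. The outputs are $y_i=z_i+aZ_i$, with $(z_1,z_2)$ uniform on the four points $(\pm\sqrt2b,0)$, $(0,\pm\sqrt2b)$. They share a trimodal law $\mu_a$.

Take any statistic $J$, and put $\varphi=\hat\psi_{\mu_a}-y$. By symmetry, the output moments are stationary at this point. Differentiating twice gives the expansion (5), with both $\lambda_i$ replaced by $h=E\{y_2^2\varphi'(y_1)\}$. Avoiding a spurious minimum thus requires $h\le0$.

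Let $V=z_2^2+a^2=1\pm b^2$, so that $h=E\{V\varphi'(y_1)\}$ and $E\{(1-V/2)^2\}\le1/2$. Gaussian integration by parts and the Cauchy–Schwarz inequality give

$$\lambda=E\{\varphi'\}\le E\{(1-V/2)\varphi'(y_1)\}=\tfrac1aE\{(1-V/2)Z_1\varphi(y_1)\}\le\tfrac1a\sqrt{v/2}.$$

Now apply the same cost to two *sources* of law $\mu_a$. If their separating point is a nondegenerate minimum, then $\lambda>0$. By (6), the asymptotic variance of $\sqrt T(e_{12}-e_{21})$ is $2v/\lambda^2\ge4a^2$.

The Cramér–Rao bound is $2/(\iota(\mu_a)-1)$. Testing the score against $\sin\omega y$, with $\omega=\sqrt2\pi/b$, gives $\iota(\mu_a)\ge a^{-2}e^{-\omega^2a^2}$. Thus a cost without spurious minima for $\nu_a$ loses a factor of at least $2-o(1)$ on $\mu_a$, as $a\to0$.

The conflict arises because $\mu_a$ plays two roles: it is the law of a source and the law of a mixed output.

**Definition 1** *A law is* composite *for a class $\mathcal S$ if it is the law of $\sum_{j=1}^Nu_js_j$, where the $s_j$ are independent with laws in $\mathcal S$, and the unit vector $\mathbf u$ has at least two nonzero entries.*

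Suppose that $\mu$ is not composite. Within a compact class, an output whose law is close to $\mu$ must then be almost separated already. This suggests *using an accurate score near such laws and a poor one elsewhere*.

Two things are needed. The poor estimate must work for all $N$ and all sources of the class, even when the separated outputs are held fixed. The transition between the two estimates must also create no minimum of its own.

## 4. THE MAIN THEOREM

**Theorem 2** *Let $N\ge2$, and let $\mathcal S$ be an admissible class. Let $\Pi$ be any Borel probability measure carried by the laws of $\mathcal S$ that have finite Fisher information and are not composite. There exist polynomial statistics $J_T$, constants $\Lambda_T$, and a set $\mathcal G$ with $\Pi(\mathcal G)=1$, such that the sample costs (2) have the following properties as $T\to\infty$.*

*a) For all sources with laws in $\mathcal S$ and every invertible $\mathbf A$, the cost is trap-free with probability tending to one. Its minima converge in probability to the separating points.*

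*b) For all sources with laws in $\mathcal G$, each of these minima is asymptotically Gaussian and attains the Cramér–Rao bound for known source densities.*

We deduce this from a statement about one fixed polynomial.

**Theorem 3** *Let $\mathcal K$ be a compact class, and let $0<\epsilon<1$. Let $\Pi$ be a measure of mass at most one, carried by the laws of $\mathcal K$ that have finite Fisher information and are not composite for $\mathcal K$. There exist a polynomial statistic $J$, a constant $\Lambda$, and a compact $\mathcal G\subset\mathcal K$ with $\Pi(\mathcal K\setminus\mathcal G)\le\epsilon$, such that:*

*a) For all sources from $\mathcal K$, both $\Phi$ and its restriction to orthogonal matrices are trap-free, and their minima are the separating points. The sample cost is trap-free with probability tending to one, and its minima converge to these points, uniformly over the sources.*

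*b) $\|\hat\psi_\mu-\psi_\mu\|_{L^2(\mu)}\le\epsilon$ for every $\mu\in\mathcal G$.*

The proof requires some notation and four lemmas. A *configuration* is a choice of $N$ source laws from $\mathcal K$ and a unit vector $\mathbf u$. Configurations form a compact space. The law of the output $\mathbf u^T\mathbf s$ depends continuously on the configuration, has a uniformly bounded exponential moment, and has cumulants

$$\kappa_k(\mathbf u)=\sum_j\kappa_k(s_j)u_j^k.$$

Consequently, for any statistic $J$,

$$\frac{\partial}{\partial u_j}J(\kappa(\mathbf u))=M_ju_j,\qquad M_j=\sum_kk\,\frac{\partial J}{\partial\kappa_k}\,\kappa_k(s_j)\,u_j^{k-2}.\tag{8}$$

**Definition 2** *Let $c(\mathbf u)=(1-\max_ju_j^2)^{1/2}$. If $c(\mathbf u)\le1/(4N)$ and $u_i$ is the entry of largest modulus, the* margin *of $J$ at the configuration is*

$$\operatorname{mar}J=M_i-2\sum_{j\ne i}|M_j|.$$

As a function of $\nabla J$, the margin is superadditive, positively homogeneous and Lipschitz. When $c(\mathbf u)=0$, it equals the quantity (7).

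**Lemma 1** *Two disjoint compact sets of normalized laws with a uniformly bounded exponential moment have disjoint images under $(\kappa_3,\dots,\kappa_d)$ for all large $d$.*

Proof: Each pair of distinct laws differs in some cumulant, and this persists near the pair. Finitely many such neighborhoods cover the product of the two sets. □

**Lemma 2** *Let $\mathbf y=\mathbf{Qs}$, where $\mathbf Q$ is a critical point of $F_J$ on the orthogonal group. If every row has $c\le1/(4N)$ and positive margin, then $\mathbf Q$ is a signed permutation.*

Proof: Let $M_{ij}$ be the coefficient (8) for row $i$. Criticality means that the matrix

$$S_{il}=\sum_jM_{ij}Q_{ij}Q_{lj}$$

is symmetric. The dominant entries of the rows lie in distinct columns. Permuting the columns and changing their signs, we may take them to be diagonal and positive.

Suppose that $t=\max_{i\ne l}|Q_{il}|$ is positive, and let $(i,l)$ attain it. Positivity of the margins gives

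$$|S_{il}/M_{ii}-Q_{ii}Q_{li}|<t/2,\qquad|S_{li}/M_{ll}-Q_{ll}Q_{il}|<t/2.$$

We have $|Q_{ll}Q_{il}|\ge3t/4$, while orthogonality gives $|Q_{ii}Q_{li}+Q_{ll}Q_{il}|\le Nt^2\le t/4$. The two products therefore have opposite signs and moduli at least $t/2$. Then $S_{il}$ and $S_{li}$ have opposite signs, a contradiction. □

We next construct the poor statistic. By Cramér's theorem [17], a sum of independent variables is Gaussian only if every term is Gaussian. So no output is Gaussian. By Lemma 1 and compactness, there are $r$ and $c_0>0$ such that $\max_{3\le k\le r}|\kappa_k(\mathbf u)|\ge c_0$ for every configuration. For even $q$, put

$$K_q=\sum_{k=3}^r\kappa_k^{\,q}.$$

**Lemma 3** *There exist $\delta\in(0,1/(4N)]$ and an even $q$ such that, for all sources from $\mathcal K$:*

*a) $\operatorname{mar}K_q>0$ whenever $c(\mathbf u)\le\delta$.*

*b) If an orthogonal $\mathbf Q$ has a row with $c\ge\delta$, there is a skew-symmetric $\boldsymbol\Omega$ such that $t\mapsto F_{K_q}(e^{t\boldsymbol\Omega}\mathbf Q)$ has positive second derivative at $0$. This rotation moves only rows with $c>1/q$.*

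Proof: a) Let $\bar\kappa=\max_{3\le k\le r}|\kappa_k(\mathbf u)|\ge c_0$. For the dominant index, $\kappa_k(s_i)u_i^{k-2}=\kappa_k(\mathbf u)+O(c(\mathbf u)^2)$. For the other indices, $\kappa_k(s_j)u_j^{k-2}=O(c(\mathbf u))$. Hence

$$\operatorname{mar}K_q\ge q\bar\kappa^{\,q-1}\big(3\bar\kappa-Cc(\mathbf u)\big),$$

with $C$ independent of $q$. This fixes one $\delta$ for all $q$.

b) Suppose that the claim fails along a sequence $q\to\infty$. Pass to a subsequence on which the sources and the offending matrices converge. Let $L$ be the nonempty set of rows with $c>0$ in the limit. The other limiting rows are signed coordinate vectors, so the rows in $L$ span a coordinate subspace $W$.

Fix any $\boldsymbol\Omega$ supported on $L\times L$. It is an allowed direction for large $q$. Write $\kappa_{ik}=\kappa_k(y_i)$, and denote derivatives in $t$ by dots. Put

$$\bar\kappa=\max_{i\in L,\,k}|\kappa_{ik}|\ge c_0,\qquad w_{ik}=(\kappa_{ik}/\bar\kappa)^{q-2}\in[0,1].$$

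Dividing the second derivative by $q\bar\kappa^{\,q-2}$, our assumption gives

$$\sum_{i\in L}\sum_{k=3}^rw_{ik}\left[(q-1)\dot\kappa_{ik}^2+\kappa_{ik}\ddot\kappa_{ik}\right]\le0.$$

We may assume that the weights converge, one of them to 1. From now on, all quantities denote their limits. For every such $\boldsymbol\Omega$,

$$w_{ik}\dot\kappa_{ik}=0,\qquad\sum_{i,k}w_{ik}\kappa_{ik}\ddot\kappa_{ik}\le0.\tag{9}$$

Let $\mathbf u_i$ be row $i$, and let $P_i$ be the coordinate projection onto its support. If $w_{ik}>0$, then $\mathbf u_i$ is a critical point of $\kappa_k$ on the unit sphere of $W$. The Lagrange conditions give $\kappa_k(s_j)u_{ij}^{k-2}=\kappa_{ik}$ on the support, and therefore

$$\ddot\kappa_{ik}=k\kappa_{ik}\left[(k-1)\|P_i\dot{\mathbf u}_i\|^2-\|\dot{\mathbf u}_i\|^2\right].$$

The numbers $w_i=\sum_kkw_{ik}\kappa_{ik}^2$ are nonnegative and not all zero. Since $k\ge3$, (9) implies

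$$\sum_{i\in L}w_i\left[2\|P_i\dot{\mathbf u}_i\|^2-\|\dot{\mathbf u}_i\|^2\right]\le0.\tag{10}$$

Choose $i$ with the largest $w_i$. Since its support has at least two elements, there is a unit vector $\mathbf z\perp\mathbf u_i$ with $P_i\mathbf z=\mathbf z$. Put $\beta_l=\mathbf u_l^T\mathbf z$, so that $\sum_{l\in L\setminus\{i\}}\beta_l^2=1$. Take $\Omega_{il}=-\Omega_{li}=\beta_l$, with all other entries zero. Then $\dot{\mathbf u}_i=\mathbf z$ and $\dot{\mathbf u}_l=-\beta_l\mathbf u_i$, and the left side of (10) equals

$$w_i-\sum_{l\in L\setminus\{i\}}\beta_l^2\,w_l\left(1-2\|P_l\mathbf u_i\|^2\right).$$

If $\beta_l\ne0$, the supports of rows $i$ and $l$ meet, so $w_l(1-2\|P_l\mathbf u_i\|^2)<w_i$. The expression is thus positive, contradicting (10). □

Fix these $\delta$ and $q$, and write $K=K_q$. The next lemma turns $K$ into a fine staircase near the non-composite laws, and places the accurate statistic on its flat steps. Prescribing a gradient outside a set of small measure is in the spirit of Alberti's theorem [18]. Here the margin must also stay positive.

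**Lemma 4** *There exist a polynomial statistic $J$ and a compact $\mathcal G$, with $\Pi(\mathcal K\setminus\mathcal G)\le\epsilon$, such that:*

*a) $\operatorname{mar}J>0$ whenever $c(\mathbf u)\le\delta$.*

*b) At every orthogonal $\mathbf Q$ having a row with $c\ge\delta$, $F_J$ has positive second derivative along some rotation.*

*c) $\|\hat\psi_\mu-\psi_\mu\|_{L^2(\mu)}\le\epsilon$ on $\mathcal G$.*

Proof: *The accurate statistic.* For each law of finite Fisher information, some polynomial $P$ with rational coefficients satisfies

$$\|P'-\psi_\mu\|_{L^2(\mu)}<\min\big(\epsilon/2,\sqrt{\iota(\mu)-1}\big).\tag{11}$$

For fixed $P$ this is a Borel condition, since the squared norm is $E\{P'^2-2P''\}+\iota(\mu)$. By inner regularity, there are finitely many disjoint compact sets $\mathcal G_\alpha$ of non-composite laws, each satisfying (11) with a single $P_\alpha$, whose union $\mathcal G'$ misses mass at most $\epsilon/2$.

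By Lemma 1, there is a statistic $D$ equal to $-E\{P_\alpha(y)\}$ near each $\mathcal G_\alpha$. A configuration with output law $\mu\in\mathcal G_\alpha$ must have $c(\mathbf u)=0$, because $\mu$ is not composite. At such a configuration, (7) and (11) give

$$\operatorname{mar}D=E\{P_\alpha'(\psi_\mu-y)\}\ge\iota-1-\|P_\alpha'-\psi_\mu\|\sqrt{\iota-1}>0.$$

*The cutoffs.* Call a configuration *bad* if $c(\mathbf u)\ge\min(\delta,1/q)$, or if $c(\mathbf u)\le\delta$ and $\operatorname{mar}D\le0$. The bad configurations form a compact set, and none has its output law in $\mathcal G'$. By Lemma 1, using more cumulants if necessary, there are compactly supported statistics $\chi_1,\chi_2$, with values in $[0,1]$, such that:

- $\chi_1=1$ near $\mathcal G'$;
- $\chi_2=1$ near the support of $\chi_1$;
- no bad configuration has its output in the support of $\chi_2$.

*The staircase.* Let $\sigma$ be smooth and nondecreasing, with $\sigma(0)=0$ and $\sigma(t+\rho)=\sigma(t)+\rho$. Then $|\sigma(t)-t|\le\rho$. Define

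$$J_1=K+\chi_1\big(\sigma(K)-K\big)+\eta\chi_2D.$$

Its gradient is

$$\nabla J_1=\big(1-\chi_1+\chi_1\sigma'(K)\big)\nabla K+\big(\sigma(K)-K\big)\nabla\chi_1+\eta\nabla(\chi_2D).\tag{12}$$

Consider configurations with $c(\mathbf u)\le\delta$. Below, $C$ does not depend on $\eta$, $\rho$ or $\sigma$.

Outside the support of $\chi_1$, we have $\operatorname{mar}J_1\ge\operatorname{mar}K-C\eta$. By Lemma 3a and compactness, we can fix $\eta>0$ so that this is positive.

On the support of $\chi_1$, the coefficient of $\nabla K$ in (12) is nonnegative, so $\operatorname{mar}J_1\ge\eta\operatorname{mar}D-C\rho$. There $\operatorname{mar}D$ has a positive minimum, and we can fix $\rho>0$ so that this bound is positive too. This proves a) for $J_1$, whatever the shape of $\sigma$.

Every row with $c>1/q$ is bad, so $J_1=K$ near its output. The rotation of Lemma 3b moves only such rows. This proves b) for $J_1$.

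Now let $\sigma'$ vanish outside one window of length $\rho\epsilon/2$ per period. Averaging over the position of the window, we find a position for which the compact set

$$\mathcal G=\{\mu\in\mathcal G':\sigma'(K(\mu))=0\}$$

satisfies $\Pi(\mathcal G'\setminus\mathcal G)\le\epsilon/2$. On $\mathcal G$, (12) gives $\nabla(J_1/\eta)=\nabla D$. The score estimate (3) of $J_1/\eta$ is then $y$ plus the projection of $P_\alpha'$ orthogonal to $1$ and $y$. The same operation leaves $\psi_\mu$ unchanged, so the error is at most $\epsilon/2$ by (11).

Finally, approximate $J_1/\eta$ by a polynomial $J$, in the $C^2$ norm on a box containing all output cumulants. Properties a) and b) persist, since they assert that continuous functions are positive on compact sets. A close enough approximation also gives c). □

**Proof of Theorem 3:** Take $J$ and $\mathcal G$ from Lemma 4, which gives b).

At separating points, all $\lambda_i$ are positive by Lemma 4a. These points are therefore nondegenerate minima, by (5). By Lemmas 2 and 4, at every other orthogonal matrix, the restriction of $-F_J$ has a nonzero gradient or a negative Hessian eigenvalue. So this restriction is trap-free.

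For the full cost, write the matrix from sources to outputs in polar form $\mathbf R^{1/2}\mathbf Q$. Here $\mathbf R$ is a positive definite correlation matrix and $\mathbf Q$ is orthogonal. The first two terms of (2) depend only on $\mathbf R$. To cover the sample cost, we allow $F_J$ to be replaced by any function within $\zeta\le1$ of it, in the $C^2$ norm on matrices with unit rows. By compactness, all constants below are uniform over the sources. There are three regions.

*Near a separating point $\mathbf Q_0$.* Use coordinates $(\mathbf R,\boldsymbol\Omega)$, with $\mathbf Q=e^{\boldsymbol\Omega}\mathbf Q_0$. For small $r_1$ and $\zeta$, the cost with $\Lambda=0$ is uniformly strongly convex on $\|\mathbf R-\mathbf I\|,\|\boldsymbol\Omega\|\le r_1$. The quartic term is convex and has zero gradient at the center. For small $\zeta$ and every $\Lambda$, this region therefore contains exactly one critical point. It is a nondegenerate minimum at distance $O(\zeta)$ from the center.

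*Elsewhere near the orthogonal group.* The alternative 'nonzero gradient or negative Hessian eigenvalue in $\mathbf Q$' holds uniformly outside the neighborhoods $\|\boldsymbol\Omega\|<r_1$. It persists for $\|\mathbf R-\mathbf I\|\le r_2$, if $r_2\le r_1$ and $\zeta$ are small. It does not involve $\Lambda$.

*Away from the orthogonal group.* Suppose that $\|\mathbf R-\mathbf I\|\ge r_2$, and put $\tau^2=\operatorname{tr}\mathbf R^{-1}$. Differentiate along $\mathbf I+t(\mathbf R-\mathbf I)$ at $t=1$, keeping $\mathbf Q$ fixed. The derivative of the square root is $\frac12\mathbf R^{-1/2}(\mathbf R-\mathbf I)$, whose norm is at most $N\tau/2$. Hence the derivative of the cost is at least

$$\tfrac12(\tau^2-N)-C\tau+4\Lambda r_2^4.$$

For large $\Lambda$, this is positive for all $\tau$, so this region has no critical point.

Thus $\Phi$ and all these perturbations are trap-free. The sample-whitened observations are an orthogonal transform of the sample-whitened sources. The sample version of $F_J$ is a polynomial in the matrix entries and in finitely many moments of the latter. These moments converge in probability, uniformly over the sources, by Chebyshev's inequality. The sample cost is therefore such a perturbation, with $\zeta\to0$ in probability. □

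**Proof of Theorem 2:** We may add the reflected laws $s\mapsto-s$ to $\mathcal S$, since this does not change the set of composite laws. We also replace $\Pi$ by its average with its reflection.

Write $\mathcal S$ as an increasing union of compact classes $\mathcal K_n$. Apply Theorem 3 to $\mathcal K_n$ and the restriction of $\Pi$, with $\epsilon=2^{-n}$. This gives $J^{(n)}$, $\Lambda^{(n)}$ and $\mathcal G_n$.

By the uniformity in Theorems 1 and 3, there are increasing $T_n$ such that the following hold for all $T\ge T_n$ and all sources from $\mathcal K_n$:

- With probability at least $1-1/n$, the $n$-th sample cost is trap-free and its minima lie within $1/n$ of the separating points.
- At each minimum, the law of $\sqrt T\,e$ is within $1/n$ of the Gaussian law (6).

Use the $n$-th cost when $T_n\le T<T_{n+1}$. Any $N$ laws of $\mathcal S$ eventually belong to $\mathcal K_n$, which proves a).

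Let $\mathcal G$ consist of the laws that, together with their reflections, belong to $\mathcal G_n$ for all large $n$. The Borel–Cantelli lemma gives $\Pi(\mathcal G)=1$. For these laws and their reflections, the score estimates converge to $\psi$ in $L^2$. Hence both $\lambda=E\{\hat\psi\psi\}-1$ and $v=E\{\hat\psi^2\}-1$ tend to $\iota-1>0$. The covariance (6) tends to $\mathbf H(\iota_i-1,\iota_j-1)^{-1}$, which proves b). □

**Remark 1.** In the class $\mathcal S_1$ of finite Fisher information, *every composite law has a $C^2$ density*. Indeed, a density $p$ of finite Fisher information is bounded and has $p'\in L^2$. Thus $(p_1*p_2)''=p_1'*p_2'$ is bounded and continuous, and further convolutions preserve this.

So $\Pi$ may be any distribution on the densities of $\mathcal S_1$ that are not $C^2$. For instance, one sequence of costs satisfies Theorem 2a on all of $\mathcal S_1$, and is efficient for Laplace sources and for generalized Gaussian sources with almost every exponent in $(1,2)$. Composite laws are also rare in $\mathcal S_1$: the segment joining any density to the Laplace density contains at most one $C^2$ point.

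**Remark 2.** Efficiency holds at every atom of $\Pi$, so any countable family of non-composite laws of finite Fisher information can be covered completely. Moreover, a law is never composite for the class consisting of itself, since a nonzero cumulant of order $k\ge3$ would force $\sum_ju_j^k=1$. In particular, any number of bimodal sources of a known law $\nu_a$ can be separated efficiently and without spurious minima.

**Remark 3.** The proof uses compactness throughout, and the steps of the staircase are nearly flat. It therefore gives no bound on the degree, the sample size or the speed of descent. Gaussian sources and sources without an exponential moment are not covered.

## 5. CONCLUSION

A poor estimate of the gradient of MI can remove all spurious minima, for any number of non-Gaussian sources with an exponential moment. The estimate need not remain poor at the solution. For almost every non-composite law of finite Fisher information, under any prescribed distribution, the same cost function attains the Cramér–Rao bound.

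Example 1 shows that some composite laws force a loss of efficiency. Determining the smallest possible loss for each composite law, and finding estimators of moderate degree, remain open problems.

## REFERENCES

[1] M. Babaie-Zadeh, B. Bahmani, and C. Jutten, "ICA by mutual information minimization: an approach for avoiding local minima", in *Proc. EUSIPCO*, 2005.

[2] P. Comon, "Independent component analysis, a new concept?", *Signal Processing*, vol. 36, pp. 287–314, 1994.

[3] J.-F. Cardoso, "Blind signal separation: statistical principles", *Proc. IEEE*, vol. 86, pp. 2009–2025, 1998.

[4] F. Vrins, D.-T. Pham, and M. Verleysen, "Mixing and non-mixing local minima of the entropy contrast for blind source separation", *IEEE Trans. Information Theory*, vol. 53, no. 3, 2007.

[5] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: a deflation approach", *Signal Processing*, vol. 45, pp. 59–83, 1995.

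[6] F. Vrins, M. Verleysen, and C. Jutten, "SWM: a class of convex contrasts for source separation", in *Proc. ICASSP*, 2005.

[7] M. Belkin, L. Rademacher, and J. Voss, "Eigenvectors of orthogonally decomposable functions", arXiv:1411.1420.

[8] S. Kumar, P. Sarkar, P. Bickel, and D. Bean, "Nonparametric evaluation of noisy ICA solutions", in *Proc. NeurIPS*, 2024.

[9] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group", arXiv:2607.12431, 2026.

[10] A. Chen and P. J. Bickel, "Efficient independent component analysis", *Annals of Statistics*, vol. 34, pp. 2825–2855, 2006.

[11] Z. Koldovský, P. Tichavský, and E. Oja, "Efficient variant of algorithm FastICA for independent component analysis attaining the Cramér-Rao lower bound", *IEEE Trans. Neural Networks*, vol. 17, pp. 1265–1277, 2006.

[12] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm", arXiv:1408.6693.

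[13] J.-F. Cardoso, "Dependence, correlation and Gaussianity in independent component analysis", *J. Machine Learning Research*, vol. 4, pp. 1177–1203, 2003.

[14] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique", in *Seminari di Geometria 1982–1983*, Bologna, 1984, pp. 115–117.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points", *Mathematical Programming*, vol. 176, pp. 311–337, 2019.

[16] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach", *IEEE Trans. Signal Processing*, vol. 45, pp. 1712–1725, 1997.

[17] E. Lukacs, *Characteristic Functions*, 2nd ed., Griffin, 1970.

[18] G. Alberti, "A Lusin type theorem for gradients", *J. Functional Analysis*, vol. 100, pp. 110–118, 1991.
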